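\documentclass[11pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[square,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Lemma,sibling=thm]{lem}
\declaretheorem[name=Corollary,sibling=thm]{cor}
\declaretheorem[name=Remark,sibling=thm,style=definition]{rem}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Crule}{C_{\mathrm{rule}}}
\newcommand{\Cgen}{C_{\mathrm{gen}}}
\newcommand{\Csel}{C_{\mathrm{sel}}}
\newcommand{\eps}{\varepsilon}

\title{What Rules and Facts Cost:\\The Exact Information Budget for Suppressing Hallucination}
\author{Claude}
\date{Autonomous unpublished manuscript}

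\begin{document}
\maketitle

\begin{abstract}
A model must divide its capacity among reusable rules, arbitrary facts, and the details of its training sample. \citet{xu2026} turned this competition into a lower bound on hallucination. They assumed perfect recall and uniformly random facts that are independent of the rules, and they left attainability open. We prove a three-term bound that contains theirs and holds at every recall and for every joint law of rules and facts. Hallucination is measured on an explicit law of plausible false claims, which is the uniform law in their setting. If facts are hard to guess and the training set reveals the facts and the rule, one learner attains all three terms to first order. If facts must be inferred, we determine the optimal cost under robust queries in terms of their posterior probabilities. This covers every rule system in which a fact is either deduced or unknown, including all linear ones. Finally, for worlds that treat claims symmetrically, we find the optimal split of the budget under uniform queries. In these worlds, excess memorization must grow linearly in the number of facts unless the training set determines almost all of them.
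\end{abstract}

\section{Introduction}

A language model may accept a false claim because the evidence was missing from its training data~\citep{kalai2024}, or because it had no room to store that evidence~\citep{guo2026}. The second cause is well understood for uniformly random facts that are all observed. In the sparse limit, recall $\alpha$ at false-positive rate $\beta$ costs $d(\alpha\|\beta)$ nats per fact, where $d$ is the binary KL divergence~\citep{guo2026}.

Facts, however, share the model with the rules that act on them. \citet{xu2026} split the information $I(W;S)$ between a model and its training set into rule learning, atomic-fact memory, and excess memorization. For $n_1$ sparse atomic facts, their joint budget theorem states that
\begin{equation}\label{eq:xu}
I(W;S)\ \ge\ \Crule+n_1\log(1/\beta)+\Cgen ,
\end{equation}
where $\Crule$ comes from Fano's inequality and $\Cgen$ is quadratic in the generalization gap. The proof counts the fact sets inside the accepted set, so it needs perfect recall and a uniform prior. The authors leave open the extensions to partial recall and to other fact distributions, and whether the bound can be attained. \emph{What is the smallest budget that suffices, and how must it be divided?}

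Two obstacles arise. First, dependence among facts can make them cheap to store, and even a permutation has $\Omega(n_1)$ nats less entropy than its marginals suggest. Bounds that subtract this deficit lose as much as the quantity they are meant to bound. We instead compare each fact with the claim that a Bayes predictor would have proposed in its place. An exponential supermartingale then gives the sharp constant for any dependence structure.

Second, a training set usually contains only some of the facts, and the rest must be inferred through the rules. The learner can store only what it believes, and its beliefs depend on which examples it saw. \emph{Can it keep the facts and forget the sample?} We show that in general it cannot, and we compute how much of the sample it must keep.

We prove the following results.
\begin{itemize}[leftmargin=1.25em]
\item We extend the joint budget bound to every recall and every joint law of rules and facts, and we sharpen its generalization term (Theorem~\ref{thm:joint}). With observed facts and an identified rule, a single learner matches the bound up to an explicit error, which is of lower order when facts are hard to guess (Theorem~\ref{thm:attain} and Corollary~\ref{cor:exact}). We also give a sharp entropy bound for guessable facts (Theorem~\ref{thm:entropy}), and the exact cost of log-concave fact laws under uniform queries (Theorem~\ref{thm:uniform}).
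\item For inferred facts, we express the optimal cost through the law of the posterior probability of a true fact (Theorem~\ref{thm:infer}). If a fraction $c$ of the facts can be deduced and the rest are unknown, robust hallucination control costs exactly $c\,d\bigl(\beta+\frac{\alpha-\beta}{c}\,\big\|\,\beta\bigr)$ nats per fact, whatever the rules are.
\item For worlds that are symmetric in the claims, we bound the three parts of the budget separately under uniform queries and attain the three bounds at once (Theorem~\ref{thm:split}). Excess memorization can be made negligible if and only if almost all facts are determined by the training set.
\end{itemize}

\paragraph{Other Related Literature.}
The rate $\log(1/\beta)$ goes back to \citet{carter1978}. For uniform facts, the term $n_1d(\alpha\|\beta)$ already follows to first order from the decomposition of \citet{xu2026} and the theorem of \citet{guo2026}. Our selection term applies the same argument to losses, in the binary Jensen--Shannon form of \citet{dong2025} and \citet{lu2026}. The new content is the treatment of dependent and inferred facts, joint attainability, and the optimal split. The closest results on incomplete data are the coverage--compression bound of \citet{wang2026}, whose decoder is told which questions were observed, and the remote Poisson problem of \citet{shende2022}. Appendix~\ref{app:related} compares these works with ours and credits the techniques we use.

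\section{Preliminaries}

\textbf{Notations.} Information is measured in nats, and all random variables other than the model take finitely many values. We write $h$ for binary entropy, $d(a\|b)$ for the KL divergence between $\Bern(a)$ and $\Bern(b)$, and $\delta_x$ for a point mass. The weighted Jensen--Shannon divergence is $J_\rho(s,t)\coloneqq\rho\,d(s\|r)+(1-\rho)\,d(t\|r)$, where $r=\rho s+(1-\rho)t$.

\textbf{Rules-and-Facts Setting.} A \emph{world} consists of a rule $\Theta\in[N_\Theta]$ and a set $B\subset[N_1]$ of true atomic claims, with $|B|=n_1$ and $\rho_1\coloneqq n_1/N_1\in(0,1)$. The joint law of $(\Theta,B)$ is arbitrary. \citet{xu2026} take $\Theta$ and $B$ uniform and independent. Let $U_j\coloneqq\one\{j\in B\}$. Sums and products over $j$ run over $[N_1]$.

A fixed map produces a list of facts $\widetilde Z=\Gamma(B,\Theta)\in\mathcal Z^N$. An independent uniform $n$-subset $K\subset[N]$ selects from it, with $\rho\coloneqq n/N\in(0,1)$ and $m\coloneqq N-n$. The training set is either $S=\widetilde Z_K$ or $S=(B,\widetilde Z_K)$, and we call the second case \emph{complete observation}. A randomized learner maps $S$ to a model $W$. The chain rule gives the decomposition of \citet{xu2026},
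\begin{equation}\label{eq:decomp}
I(W;S)=I(W;\Theta)+I(W;B\mid\Theta)+I(W;S\mid\Theta,B).
\end{equation}
The last term is the excess memorization. It equals $I(W;K\mid\Theta,B)$, and for $S=\widetilde Z_K$ it is the conditional mutual information $I(W;K\mid\widetilde Z)$ in the style of \citet{steinke2020}. For a loss $\ell(W,z)\in[0,1]$, let $L_n$ and $L_m$ be the expected average losses on the selected and the held-out entries of $\widetilde Z$. In this notation, $\Cgen=2nm\max\{n,m\}(L_m-L_n)^2/N^2$.

\textbf{Recall and Hallucination.} Let $Y_j\in\{0,1\}$ indicate that the model's score for claim $j$ reaches a threshold $\tau$. A \emph{query law} $Q$ consists of nonnegative functions $Q_j$ of $(\Theta,B,S)$ that vanish for $j\in B$ and satisfy $\sum_j\E Q_j=1$. The recall and the hallucination rate are
\[
\alpha_\tau\coloneqq\frac1{n_1}\sum_j\E[U_jY_j],\qquad \beta_\tau(Q)\coloneqq\sum_j\E[Q_jY_j].
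\]
For the uniform law $Q_j=(1-U_j)/(N_1-n_1)$ we write $\beta_\tau$. This is the rate in \eqref{eq:xu}.

\textbf{Rule Recovery.} Let $\Crule(\eps)\coloneqq\min\{I(\Theta;\Theta'):\Prob(\Theta'\ne\Theta)\le\eps\}$. For uniform $\Theta$ and $\eps\le1-1/N_\Theta$, this is the Fano term in \eqref{eq:xu}. Draw $\widetilde\Theta$ afresh from the posterior of $\Theta$ given $S$, and let $\eta\coloneqq\Prob(\widetilde\Theta\ne\Theta)$. Along a sequence of worlds, the rule is \emph{identifiable} if $\eta\to0$ and $\log N_\Theta=O(n_1)$. For $0\le x\le1/2$, convexity and Fano's inequality give
\begin{equation}\label{eq:slack}
\Crule(\eps)-\Crule(\eps+x)\le\Crule(0)-\Crule(x)\le h(x)+x\log N_\Theta .
\end{equation}
For an identifiable rule, a vanishing change in $\eps$ therefore changes $\Crule$ by $o(n_1)$.

\textbf{Decoys.} No bound like \eqref{eq:xu} can hold for all fact laws under uniform queries. If the facts always lie in a fixed $\beta$-fraction of the pool, the model can accept that fraction at no cost. False queries must therefore resemble facts. A \emph{decoy} is a vector $p$ of nonnegative functions of $(\Theta,B)$ with $\sum_j\E p_j=n_1$ and
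\begin{equation}\label{eq:decoy}
\E\Bigl[\prod_j z_j^{U_j}e^{-p_j(z_j-1)}\Bigm|\Theta\Bigr]\le1\qquad\text{for every }z\in(0,\infty)^{N_1}.
\end{equation}
Its \emph{guessability} $\kappa(p)\coloneqq\frac1{n_1}\sum_j\E[p_jU_j]$ is the share of its weight that falls on true claims. If $\kappa(p)<1$, the remaining weight defines the query law $Q^p_j\coloneqq p_j(1-U_j)/\bigl(n_1(1-\kappa(p))\bigr)$.

\begin{restatable}{lem}{decoyLemma}\label{lem:decoy}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every law of $(\Theta,B)$, the sequential predictor $p_j=\Prob(U_j=1\mid\Theta,U_1,\dots,U_{j-1})$ is a decoy.
\item If $g_\theta(z)\coloneqq\E[\prod_{j\in B}z_j\mid\Theta=\theta]$ is log-concave on $(0,\infty)^{N_1}$ for every $\theta$, then the marginals $p_j=\Prob(U_j=1\mid\Theta)$ form a decoy.
\item If $B$ is uniform given $\Theta$, then $p_j\equiv\rho_1$ is a decoy, $\kappa(p)=\rho_1$, and $Q^p$ is uniform.
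\end{enumerate}
\end{restatable}

\begin{rem}\label{rem:kappa}
We write $\kappa=\frac1{n_1}\sum_j\E p_j^2$ for the guessability of the sequential predictor, under any fixed order of the claims. The condition $\kappa\to0$ will replace the sparse limit $\rho_1\to0$. It holds for sparse uniform sets, and for random functions and bijections with a growing range. It also holds for every sparse law with $H(B\mid\Theta)\ge(1-o(1))\,n_1\log(1/\rho_1)$. Appendix~\ref{app:examples} verifies these claims.
\end{rem}

\section{Sharp Joint Budget for General Fact Distributions}

This section proves a joint bound for arbitrary worlds and shows that it is tight under complete observation.

\subsection{The Bound and Its Attainability}

\begin{restatable}{thm}{jointBound}\label{thm:joint}
Let $(\Theta,B)$ have any law, let $p$ be any decoy, and set $\gamma\coloneqq\frac1{n_1}\sum_j\E[p_jY_j]$. If $\Theta$ can be decoded from $W$ with error at most $\eps$, then
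\begin{equation}\label{eq:joint}
I(W;S)\ \ge\ \Crule(\eps)+n_1\,d(\alpha_\tau\|\gamma)+\Csel ,
\end{equation}
where $\Csel\coloneqq\max\{\Cgen,\ NJ_\rho(L_n,L_m)-\tfrac12\log(8n)\}$. Each summand bounds the corresponding term of \eqref{eq:decomp}. If $\kappa(p)<1$, then $\gamma\le\kappa(p)+(1-\kappa(p))\,\beta_\tau(Q^p)$.
\end{restatable}

For uniform facts, Lemma~\ref{lem:decoy}(c) gives $\gamma=\rho_1\alpha_\tau+(1-\rho_1)\beta_\tau$. Setting $\alpha_\tau=1$ recovers the theorem of \citet{xu2026}, including its finite-density form. Even there, the last term can be larger by an unbounded factor. When $L_n=0$ and $L_m=1$, we have $NJ_\rho=Nh(\rho)\ge n\log(N/n)$, while $\Cgen\le2n$.

The next result shows that the three costs can be paid with no overhead.

\begin{restatable}{thm}{attainBound}\label{thm:attain}
Assume complete observation and that the entries of $\widetilde Z$ are distinct. Let $0<\beta<\alpha\le1$ and $\eps,s,t\in[0,1]$. There are a learner and a $0$--$1$ loss such that the rule error is at most $\eps+\eta$, the recall is $\alpha$, $\beta_\tau(Q)=\beta$ for every query law $Q$, $L_n=s$, $|L_m-t|\le\eta$, and
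\[
I(W;S)\ \le\ \Crule(\eps)+n_1\,d(\alpha\|\beta)+NJ_\rho(s,t).
\]
\end{restatable}

\begin{restatable}{cor}{exactBudget}\label{cor:exact}
In the setting of Theorem~\ref{thm:attain}, let $\eta=0$ and let $p$ be a decoy with $\kappa(p)<1$. Let $C^*$ be the infimum of $I(W;S)$ over learners and losses with rule error at most $\eps$, $\alpha_\tau\ge\alpha$, $\beta_\tau(Q^p)\le\beta$, and $(L_n,L_m)=(s,t)$. Then
\[
0\ \le\ \Crule(\eps)+n_1d(\alpha\|\beta)+NJ_\rho(s,t)-C^*\ \le\ \frac{n_1\kappa(p)}{\beta}+\frac12\log(8n).
\]
\end{restatable}

Thus, against plausible false claims, dependence saves nothing to first order as long as facts remain hard to guess. The learner behind the upper bound uses no knowledge of this dependence when it stores the atomic facts.

\subsection{Guessable Facts and Uniform Queries}

If many facts follow from others, $\kappa$ does not vanish and $n_1$ may overcount the work. For learners whose guarantee holds claim by claim, entropy supplies an effective number of facts.

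\begin{restatable}{thm}{entropyBound}\label{thm:entropy}
Let $(\Theta,B)$ have any law. Suppose that $\Prob(Y_j=1\mid\Theta,B)$ is at least $\alpha$ for $j\in B$ and at most $\beta$ for $j\notin B$. Then, for $0<\delta<\alpha-\beta$,
\[
I(W;B\mid\Theta)\ \ge\ \frac{H(B\mid\Theta)-n_1\log(e^2/\delta)}{\log(1/\rho_1)}\;d(\alpha\|\beta+\delta).
\]
\end{restatable}

For fixed $0<\beta<\alpha$ and $\rho_1\to0$, the bound is $d(\alpha\|\beta)H(B\mid\Theta)/\log(1/\rho_1)-o(n_1)$. This is sharp at every entropy level. A world with $n_1-k$ fixed facts and $k$ uniform ones has entropy $k\log(1/\rho_1)+O(n_1)$, and the construction of Theorem~\ref{thm:attain} stores the $k$ random facts in $k\,d(\alpha\|\beta)$ nats.

One may instead keep the queries uniform and ask how much a nonuniform prior saves. We answer this for log-concave laws. They include independent answers to $n_1$ questions, with arbitrary answer laws that depend on the rule, and weighted bases of any matroid~\citep{anari2018}. Let $\xi_j\coloneqq\Prob(U_j=1\mid\Theta)/\rho_1$, and let $\xi$ be its value at an independent uniform claim, so that $\E\xi=1$. With $\bar\xi\coloneqq\min\{v,\max\{u,\xi\}\}$, define
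\[
F(\alpha,\beta)\coloneqq\sup_{0<u<v}\Bigl\{\alpha\log v+(1-\alpha)\log u-\beta v-(1-\beta)u-\E\bigl[\xi\log\bar\xi-\bar\xi\bigr]\Bigr\}.
\]

\begin{restatable}{thm}{uniformBound}\label{thm:uniform}
If every $g_\theta$ is log-concave, then every learner satisfies
\[
I(W;B\mid\Theta)\ \ge\ n_1F\bigl(\alpha_\tau,\ \rho_1\alpha_\tau+(1-\rho_1)\beta_\tau\bigr).
\]
Conversely, let $0<\beta<\alpha\le1$. Under complete observation with $\eta=0$, some learner recovers $\Theta$ exactly and has $\alpha_\tau\ge\alpha$, $\beta_\tau\le\beta/(1-\rho_1)$, and $I(W;S)\le H(\Theta)+n_1F(\alpha,\beta)$. For fixed $\beta$, the two rates per fact agree up to $O(\rho_1)$.
\end{restatable}

The two thresholds describe where memory goes. Claims with $\xi\ge v$ are accepted and claims with $\xi\le u$ are rejected on the strength of the rule alone. Only the claims in between use fact memory, so learning a rule can also lower the cost of facts.

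\section{Rules-and-Facts Setting with Inferred Facts}

We now drop complete observation. In this section, $S$ may have any joint law with $(\Theta,B)$. This includes $S=\widetilde Z_K$ for every $\Gamma$, as well as corpora that contain errors. We consider a sequence of such worlds with $\rho_1\to0$, and fix $0<\beta<\alpha\le1$.

\subsection{The Cost of Inferred Facts}

\textbf{Posterior spectrum.} Let $\pi_j\coloneqq\Prob(U_j=1\mid S,\Theta)$, and let $j_*$ be a uniform element of $B$. We assume that the law of $\pi_{j_*}$ converges weakly to a law $\nu$ on $[0,1]$, which is always true along a subsequence. We call $\nu$ the \emph{posterior spectrum} and $c\coloneqq1-\nu(\{0\})$ the \emph{coverage}. Define
\begin{equation}\label{eq:R}
\Lambda_\lambda(b,x)\coloneqq\frac{\log(1-b+be^{\lambda x})}{x},\qquad
R_\nu(\alpha,\beta)\coloneqq\sup_{\lambda\ge0}\Bigl\{\lambda\alpha-\int\Lambda_\lambda(\beta,x)\,\nu(\mathrm dx)\Bigr\},
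\end{equation}
with $\Lambda_\lambda(b,0)\coloneqq\lambda b$. Complete observation gives $\nu=\delta_1$ and $R_\nu(\alpha,\beta)=d(\alpha\|\beta)$. The guessability of the posterior is $\kappa_\pi\coloneqq\frac1{n_1}\sum_j\E\widehat\pi_j^2$, where $\widehat\pi_j\coloneqq\E[\pi_j\mid\Theta,\pi_1,\dots,\pi_{j-1}]$.

\textbf{Robust hallucination control.} A sequence of learners \emph{reaches} $(\alpha,\beta)$ if $\liminf\alpha_\tau\ge\alpha$ and $\limsup\beta_\tau\le\beta$. Query laws are \emph{diffuse} if $n_1\sum_j\E Q_j^2\to0$. An example is the uniform law on any $M$ false claims with $M/n_1\to\infty$. The learners reach $(\alpha,\beta)$ \emph{robustly} if, in addition, $\limsup\beta_\tau(Q)\le\beta$ for every diffuse sequence $Q$.

\begin{restatable}{thm}{inferBound}\label{thm:infer}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\eta\to0$ and $R_\nu(\alpha,\beta)<\infty$, then for every $\eps$ some learners reach $(\alpha,\beta)$ robustly, with rule error at most $\eps+\eta$ and
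\[
I(W;S)\le\Crule(\eps)+n_1R_\nu(\alpha,\beta)+o(n_1).
\]
\item If $\kappa\to0$ and some learners reach $(\alpha,\beta)$ robustly, then $\alpha\le\beta+c(1-\beta)$ and these learners satisfy
\[
\liminf\frac{I(W;S\mid\Theta)}{n_1}\ \ge\ c\;d\Bigl(\beta+\frac{\alpha-\beta}{c}\Bigm\|\beta\Bigr).
\]
The right side equals $R_\nu(\alpha,\beta)$ when $\nu$ is supported on $\{0,1\}$.
\item If $\kappa_\pi\to0$, then all learners that reach $(\alpha,\beta)$ robustly satisfy $\liminf I(W;S\mid\Theta)/n_1\ge R_\nu(\alpha,\beta)$.
\end{enumerate}
\end{restatable}

Suppose that the rule is identifiable and $R_\nu(\alpha,\beta)<\infty$. Suppose also that either $\kappa_\pi\to0$, or $\kappa\to0$ and $\nu$ is supported on $\{0,1\}$. Since $I(W;S)=I(W;\Theta)+I(W;S\mid\Theta)$, Theorem~\ref{thm:infer} and \eqref{eq:slack} show that the least budget for reaching $(\alpha,\beta)$ robustly with rule error $\eps+o(1)$ is
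\begin{equation}\label{eq:optimum}
\Crule(\eps)+n_1R_\nu(\alpha,\beta)+o(n_1).
\end{equation}
Part (b) places no condition on $\Gamma$. By strict convexity, its bound is strictly decreasing in $c$, so the rate $d(\alpha\|\beta)$ requires full coverage. Composite facts that raise the coverage lower this bound at a fixed recall. At perfect recall, monotone convergence in \eqref{eq:R} gives
\begin{equation}\label{eq:perfect}
R_\nu(1,\beta)=\log(1/\beta)\int x^{-1}\,\nu(\mathrm dx).
\end{equation}
The integral is the factor by which uncertainty about the facts multiplies the middle term of \eqref{eq:xu}.

\begin{rem}[Linear rules]
Let the atomic facts be the answers $x\in\mathbb F_q^{n_1}$ to $n_1$ questions, with $x$ uniform and independent of $\Theta$, and let $q\to\infty$. Let $\widetilde Z_i=(i,\langle f_i(\Theta),x\rangle)$ for arbitrary vectors $f_i(\Theta)$. Given $(S,\Theta)$, the vector $x$ is uniform on an affine subspace, so each coordinate is either determined or uniform. Hence $\nu$ is supported on $\{0,1\}$, and \eqref{eq:optimum} holds for every identifiable linear rule system. Here $c$ is the limiting probability that a random coordinate vector lies in the span of the selected $f_i$.
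\end{rem}

\begin{rem}[Part (c) needs its hypothesis]\label{rem:pairs}
Suppose that $S$ mixes the $n_1$ facts with $n_1$ random false claims. Then $\nu=\delta_{1/2}$ and the optimal rate is $2d(\alpha\|\beta)$. If $S$ instead reveals which pairs of a fixed pairing contain a fact, the spectrum is the same but the optimal rate is $d(\alpha\|\beta)$, the bound in part (b). See Appendix~\ref{app:examples}.
\end{rem}

\subsection{Budget Allocation and Excess Memorization}

It remains to locate the extra cost in \eqref{eq:decomp}. Call a world \emph{symmetric} if, given $\Theta$, the sequence $(U_j,\pi_j)_j$ is exchangeable. In such a world, neither the rules nor the sampling favor particular claims, and uniform queries suffice.

\begin{restatable}{thm}{splitBound}\label{thm:split}
Suppose that the worlds are symmetric, $n_1\to\infty$, and $\frac1{n_1}\sum_{j\in B}\delta_{\pi_j}\to\nu$ weakly in probability. Then all learners that reach $(\alpha,\beta)$ satisfy
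\[
\liminf\frac{I(W;B\mid\Theta)}{n_1}\ge d(\alpha\|\beta),\qquad
\liminf\frac{I(W;S\mid\Theta,B)}{n_1}\ge R_\nu(\alpha,\beta)-d(\alpha\|\beta).
\]
The second bound is strictly positive unless $\nu=\delta_1$. If the rule is identifiable and $R_\nu(\alpha,\beta)<\infty$, then the learners of Theorem~\ref{thm:infer}(a) attain both bounds as limits and have $I(W;\Theta)=\Crule(\eps)+o(n_1)$.
\end{restatable}

\citet{xu2026} regard the third term of \eqref{eq:decomp} as memory that a learner can shed. Theorem~\ref{thm:split} shows that, in symmetric worlds, this is possible only when $\nu=\delta_1$. The lower bound does not involve the total budget, so a larger model does not avoid it.

\begin{rem}[An example with uniform facts]\label{rem:example}
Let $B$ be uniform and let $\Theta=(\theta_1,\dots,\theta_r)$ be an independent list of relation names from a fixed finite set. Each atomic fact $b$ yields $r$ composite facts $(i,\theta_i,b)$. The set $S$ is a uniform $\rho$-fraction of all $(r+1)n_1$ facts, with $r$ and $\rho$ fixed. Theorem~\ref{thm:split} applies with $\nu=c\delta_1+(1-c)\delta_0$ and $c=1-(1-\rho)^{r+1}$. For $a=\beta+(\alpha-\beta)/c\le1$, the optimal rate splits as
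\[
c\,d(a\|\beta)=\underbrace{d(\alpha\|\beta)}_{\text{fact memory}}+\underbrace{J_c(a,\beta)}_{\text{excess memorization}}.
\]
At $c=1/2$, $\beta=0.01$, and $\alpha=0.505$, the rate is about $2.30$ nats per fact, of which $29\%$ is excess memorization. As $\alpha\downarrow\beta$, this share tends to $1-c$.
\end{rem}

\section{Conclusion and Limitations}

We extended the joint budget bound to partial recall and arbitrary fact laws, matched it with a single learner, and found the additional cost of facts that must be inferred. For general laws, our lower bounds use decoy, robust, or claim-wise guarantees. Our exact results for uniform queries require log-concavity or symmetry. When the posterior is guessable and $\nu$ has mass inside $(0,1)$, we obtain only upper and lower bounds, and the spectrum alone does not determine the cost. We prescribe the training and held-out losses only under complete observation, and we do not control hallucination on composite claims. Finally, our learners know the law of the world and need not be efficient. Whether gradient training approaches these budgets remains open.

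\appendix

\section{Related Works}\label{app:related}

\textbf{Filters and Point Processes.} \citet{vaidya2020} and \citet{bercea2022} adapt filters without false negatives to nonuniform keys and queries. The latter prove a lower bound for independent keys that loses a constant number of bits per key. Theorem~\ref{thm:uniform} allows false negatives and dependence, and has no such loss in the sparse limit. Its use of a tangent plane to $\log g_\theta$ comes from entropic independence~\citep{anari2021}.

\citet{lapidoth2011} find the rate for covering a Poisson process and show that it suffices for general point patterns. \citet{shende2022} use stochastic intensities to bound the rate of general point processes under a logarithmic distortion, and attain the bound when the decoder sees the past of the source. Lemma~\ref{lem:decouple} is a discrete, marked relative of their converse, proved with a supermartingale familiar from decoupling~\citep{pena1999}. Our decoder sees only $W$, and the predictor enters through the query law.

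\textbf{Incomplete Data and Memorization.} Replacing an unobserved source by its posterior is the classical reduction in remote source coding~\citep{dobrushin1962}. \citet{wang2017} and \citet{shende2022} treat Poisson sources under independent deletions, and the latter also allow independent insertions. \citet{wang2026} treat independent answers under zero--one loss, including blocks of questions determined by one answer. Theorem~\ref{thm:infer} allows the set of deduced facts to depend arbitrarily on the rules, the sample, and the facts themselves. That accuracy can force excess memorization was shown for other tasks by \citet{brown2021} and \citet{feldman2025}. Theorem~\ref{thm:split} gives the exact amount for factual discrimination.

\section{Details of the Examples}\label{app:examples}

\textbf{Remark~\ref{rem:kappa}.} Suppose that $\pi$ is exchangeable given $\Theta$. Since $\sum_j\pi_j=n_1$, the prediction $\widehat\pi_j$ is the average of the last $k=N_1-j+1$ coordinates, and distinct coordinates have nonpositive covariance. Hence $\E\widehat\pi_j^2\le\rho_1^2+\rho_1/k$, and
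\begin{equation}\label{eq:kappaexch}
\kappa_\pi\le\rho_1+(1+\log N_1)/N_1 .
\end{equation}
Taking $\pi=U$ bounds $\kappa$ for uniform sets.

In general, $\kappa=\E p_{j_*}$. For functions and bijections, order the claims question by question. If a question has $k$ equally likely answers given the earlier questions, the mean of $p_j$ at its true answer is $\frac1k\sum_{i\le k}\frac1i$. For a range of size $q$, this gives $\kappa\le(1+\log q)/q$ for functions and $\kappa\le(1+\log q)^2/q$ for bijections. For laws of nearly full entropy, \eqref{eq:count} below gives $\Prob(p_{j_*}\le\delta)\to1$ for every fixed $\delta$, so $\kappa\to0$.

\textbf{Remark~\ref{rem:pairs}.} Take $B$ uniform and $\Theta$ constant. In the first example, $\pi_j=1/2$ on a uniform $2n_1$-set and $\pi_j=0$ elsewhere. So \eqref{eq:kappaexch} applies, and $R_{\delta_{1/2}}(\alpha,\beta)=2d(\alpha\|\beta)$. In the second, if $k$ pairs are revealed, each of their claims has posterior $n_1/(2k)$, and $k/n_1\to1$ in probability. Store one independent decision per pair, with law $\Bern(\alpha)$ on revealed pairs and $\Bern(\beta)$ on the others. By \eqref{eq:UB} below, this costs at most $n_1d(\alpha\|\beta)$. By Cauchy--Schwarz, $\beta_\tau(Q)\le\beta+(2n_1\sum_j\E Q_j^2)^{1/2}$.

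\textbf{Remark~\ref{rem:example}.} Let $D$ be the set of atomic claims mentioned in $S$. Given $(S,\Theta)$, all $n_1$-sets containing $D$ are equally likely. So $\pi_j=1$ on $D$ and $\pi_j\le\rho_1$ elsewhere. Relabeling the claims preserves the model, which gives symmetry. One fact is missed with probability tending to $(1-\rho)^{r+1}$, and two given facts with probability tending to its square. Chebyshev's inequality gives $|D|/n_1\to c$ in probability. Every $\theta_i$ appears in $S$ with probability tending to one, so $\eta\to0$.

\section{Omitted Proofs}

We use three standard facts. By the Donsker--Varadhan formula, applied conditionally on $V$,
\begin{equation}\label{eq:DV}
\E\bigl[e^{G(X,V,y)}\mid V\bigr]\le1\ \text{ for every fixed }y\quad\Longrightarrow\quad I(Y;X\mid V)\ge\E\,G(X,V,Y).
\end{equation}
For every fixed reference law $P_0$,
\begin{equation}\label{eq:UB}
I(W;X)\le\E\,\mathrm{D_{KL}}(P_{W\mid X}\|P_0).
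\end{equation}
Finally, for $a,b\in[0,1]$,
\begin{equation}\label{eq:dvar}
d(a\|b)=\sup_{u,v>0}\{a\log v+(1-a)\log u+1-bv-(1-b)u\}.
\end{equation}

\begin{lem}\label{lem:decouple}
Let $X$ be $B$ or $(B,S)$, and let $\sigma(\Theta)=\mathcal F_0\subseteq\dots\subseteq\mathcal F_{N_1}\subseteq\sigma(\Theta,X)$. For $y\in\{0,1\}$, let $z_j(y)>0$ be $\mathcal F_j$-measurable, and set $\widehat z_j(y)\coloneqq\E[z_j(y)\mid\mathcal F_{j-1}]$. Then
\begin{equation}\label{eq:decouple}
I(W;X\mid\Theta)\ge\sum_j\E\bigl[\log z_j(Y_j)+1-\widehat z_j(Y_j)\bigr].
\end{equation}
In particular, let $D_j\in\{0,1\}$ be $\mathcal F_j$-measurable, with $p'_j\coloneqq\E[D_j\mid\mathcal F_{j-1}]$ and $n'\coloneqq\sum_j\E D_j>0$. Then
\begin{equation}\label{eq:thin}
I(W;X\mid\Theta)\ge n'\,d\Bigl(\frac1{n'}\sum_j\E[D_jY_j]\Bigm\|\frac1{n'}\sum_j\E[p'_jY_j]\Bigr).
\end{equation}
\end{lem}

\begin{proof}
Fix $y\in\{0,1\}^{N_1}$. Since $xe^{1-x}\le1$, each factor of $\prod_jz_j(y_j)e^{1-\widehat z_j(y_j)}$ has conditional mean at most one given $\mathcal F_{j-1}$. So the product has mean at most one given $\Theta$. Now \eqref{eq:DV} and data processing give \eqref{eq:decouple}. For \eqref{eq:thin}, take $z_j(1)=v^{D_j}$ and $z_j(0)=u^{D_j}$, and optimize by \eqref{eq:dvar}.
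\end{proof}

\decoyLemma*

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
In all three cases $\E p_j=\E U_j$. For (a), the mean of $z_j^{U_j}$ given $\Theta,U_1,\dots,U_{j-1}$ is $1+p_j(z_j-1)\le e^{p_j(z_j-1)}$, and successive conditioning gives \eqref{eq:decoy}. For (b), the concave function $\log g_\theta$ lies below its tangent plane at $(1,\dots,1)$, which is $\sum_jp_j(z_j-1)$. For (c), let $\bar z$ be the mean of the $z_j$. Maclaurin's inequality gives $g_\theta(z)\le\bar z^{\,n_1}\le e^{n_1(\bar z-1)}$, which is \eqref{eq:decoy}. The values of $\kappa(p)$ and $Q^p$ follow from the definitions.
\end{proof}

\jointBound*

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Data processing gives $I(W;\Theta)\ge\Crule(\eps)$.

\emph{Atomic facts.} Fix $u,v>0$. For $y\in\{0,1\}^{N_1}$, put $z_j=v$ if $y_j=1$ and $z_j=u$ otherwise. By \eqref{eq:decoy} and \eqref{eq:DV},
\[
I(W;B\mid\Theta)\ge n_1\bigl[\alpha_\tau\log v+(1-\alpha_\tau)\log u+1-\gamma v-(1-\gamma)u\bigr].
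\]
The supremum is $n_1d(\alpha_\tau\|\gamma)$ by \eqref{eq:dvar}. The bound on $\gamma$ follows from $Y_j\le U_j+(1-U_j)Y_j$.

\emph{Selection.} Let $V_i=\one\{i\in K\}$, and draw $T_i\sim\Bern(\ell(W,\widetilde Z_i))$ with fresh randomness. Let $i_*$ be an independent uniform index in $[N]$. Then $V_{i_*}\sim\Bern(\rho)$, and $T_{i_*}$ has mean $L_n$ given $V_{i_*}=1$ and mean $L_m$ given $V_{i_*}=0$. The vector $T$ is independent of $K$ given $(W,\Theta,B)$, so
\[
H(K\mid W,\Theta,B)\le\sum_{i=1}^NH(V_i\mid T_i)\le NH(V_{i_*}\mid T_{i_*})=Nh(\rho)-NJ_\rho(L_n,L_m).
\]
Also $H(K\mid\Theta,B)=\log\binom Nn\ge Nh(\rho)-\frac12\log(8nm/N)$ \citep[Lemma~17.5.1]{cover2006}. Subtracting gives $I(W;K\mid\Theta,B)\ge NJ_\rho(L_n,L_m)-\frac12\log(8n)$.

For $\Cgen$ we repeat the argument of \citet{xu2026}. For a fixed loss vector, let $G$ be the held-out mean minus the selected mean. The bound of \citet{hoeffding1963} for sampling without replacement, applied to $K$ or to its complement, gives $\log\E e^{\lambda G}\le\lambda^2N^2/(8nm\max\{n,m\})$ for all real $\lambda$. Applying \eqref{eq:DV} given $(\Theta,B)$ and optimizing over $\lambda$ yields $I(W;K\mid\Theta,B)\ge\Cgen$. Adding the three bounds in \eqref{eq:decomp} proves \eqref{eq:joint}.
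\end{proof}

\attainBound*

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Draw $\widetilde\Theta$. The pair $(S,\widetilde\Theta)$ has the same law as $(S,\Theta)$, so $Z'\coloneqq\Gamma(B,\widetilde\Theta)$ has $N$ distinct entries and contains the $n$ observed ones. Let $r=\rho s+(1-\rho)t$. The model $W=(\widehat\Theta,Y,T)$ has the following coordinates, independent given $(S,\widetilde\Theta)$.
\begin{itemize}[leftmargin=1.25em]
\item $\widehat\Theta$ is the output, on input $\widetilde\Theta$, of a channel attaining $\Crule(\eps)$.
\item $Y_j\sim\Bern(\alpha)$ for $j\in B$, and $Y_j\sim\Bern(\beta)$ for $j\notin B$.
\item For $z\in\mathcal Z$, the bit $T_z$ has mean $s$ if $z$ is an entry of $\widetilde Z_K$, mean $t$ if $z$ is another entry of $Z'$, and mean $r$ otherwise.
\end{itemize}
Set $\ell(W,z)=T_z$. The recall, the hallucination rates, and $L_n$ are as stated. The bounds on the rule error and on $L_m$ hold because $\widetilde\Theta=\Theta$ with probability $1-\eta$. Apply \eqref{eq:UB} with $X=(S,\widetilde\Theta)$ and $P_0=P_{\widehat\Theta}\otimes\Bern(\beta)^{\otimes N_1}\otimes\Bern(r)^{\otimes\mathcal Z}$. This gives
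\[
I(W;S)\le\Crule(\eps)+n_1d(\alpha\|\beta)+n\,d(s\|r)+m\,d(t\|r),
\]
and the last two terms sum to $NJ_\rho(s,t)$.
\end{proof}

\exactBudget*

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The first inequality is Theorem~\ref{thm:attain}. For the second, put $\beta'=\min\{\alpha,\beta+\kappa(p)\}$. Since $\alpha_\tau\ge\alpha$ and $\gamma\le\beta+\kappa(p)$,
\[
d(\alpha_\tau\|\gamma)\ge d(\alpha\|\beta')\ge d(\alpha\|\beta)-\log(\beta'/\beta)\ge d(\alpha\|\beta)-\kappa(p)/\beta .
\]
Substitute this into \eqref{eq:joint}.
\end{proof}

\entropyBound*

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $p$ be the sequential predictor, $\mathcal F_j=\sigma(\Theta,U_1,\dots,U_j)$, and $D_j=U_j\one\{p_j\le\delta\}$. In the notation of Lemma~\ref{lem:decouple}, $p'_j=p_j\one\{p_j\le\delta\}$. The chain rule gives $H(B\mid\Theta)=\sum_j\E h(p_j)\le\sum_j\E[p_j\log(e/p_j)]$. The terms with $p_j>\delta$ contribute at most $n_1\log(e/\delta)$. By concavity of $x\log(e/x)$, the others contribute at most $n'\log(eN_1/n')\le n'\log(1/\rho_1)+n_1$. Hence
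\begin{equation}\label{eq:count}
n_1\Prob(p_{j_*}\le\delta)=n'\ge\frac{H(B\mid\Theta)-n_1\log(e^2/\delta)}{\log(1/\rho_1)} ,
\end{equation}
where $j_*$ is uniform in $B$. If $n'=0$, the theorem is trivial. Otherwise, $D_j$ and $p'_j$ are functions of $(\Theta,B)$, so the hypothesis gives
\[
\sum_j\E[D_jY_j]\ge\alpha n',\qquad \sum_j\E[p'_jY_j]\le\beta n'+\sum_j\E[p'_jU_j]=\beta n'+\sum_j\E[p'_jp_j]\le(\beta+\delta)n'.
\]
Now \eqref{eq:thin} gives $I(W;B\mid\Theta)\ge n'd(\alpha\|\beta+\delta)$.
\end{proof}

\uniformBound*

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{Lower bound.} By Lemma~\ref{lem:decoy}(b), $p_j=\rho_1\xi_j$ is a decoy. Fix $0<u<v$. Let $w_j=v$ if $y_j=1$ and $w_j=u$ otherwise, and take $z_j=w_j/\bar\xi_j$, which is fixed given $\Theta$ and $y$. If $\xi_j>v$, then $w_j\le\bar\xi_j<\xi_j$. If $\xi_j<u$, then $w_j\ge\bar\xi_j>\xi_j$. In all cases, $(\xi_j/\bar\xi_j-1)(w_j-\bar\xi_j)\le0$, which means that $p_j(z_j-1)\le\rho_1(w_j-\bar\xi_j)$. By \eqref{eq:decoy} and \eqref{eq:DV},
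\[
\frac{I(W;B\mid\Theta)}{n_1}\ge\alpha_\tau\log v+(1-\alpha_\tau)\log u-\E[\xi\log\bar\xi]-\gamma_0v-(1-\gamma_0)u+\E\bar\xi ,
\]
where $\gamma_0=\frac1{N_1}\sum_j\E Y_j=\rho_1\alpha_\tau+(1-\rho_1)\beta_\tau$. Take the supremum over $u,v$.

\emph{Duality.} Let $V(\alpha,\beta)$ be the minimum of $\E[\xi\,d(a\|b)]$ over $[0,1]$-valued functions $a,b$ of the rule and the claim, subject to $\E[\xi a]\ge\alpha$ and $\E b\le\beta$. The objective is convex and lower semicontinuous on a compact set. So $V$ is convex and lower semicontinuous, and it equals its biconjugate. Since $\max_a\{\lambda a-d(a\|b)\}=\log(1-b+be^\lambda)$, this reads
\[
V(\alpha,\beta)=\sup_{\lambda,\mu>0}\Bigl\{\lambda\alpha-\mu\beta-\E\max_{b\in[0,1]}\bigl[\xi\log(1-b+be^\lambda)-\mu b\bigr]\Bigr\},
\]
where zero multipliers are omitted by continuity. Substitute $u=\mu/(e^\lambda-1)$, $v=ue^\lambda$, and $x=u+b(v-u)$. The inner expression becomes $\xi\log(x/u)-(x-u)$ for $x\in[u,v]$, and it is largest at $x=\bar\xi$. Using $\E\xi=1$, we obtain $V=F$.

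\emph{Construction.} Take a minimizer $(a,b)$. Since $\eta=0$, the learner knows $\Theta$. It stores $\Theta$ and independent bits $Y_j$, with mean $a_j(\Theta)$ for $j\in B$ and $b_j(\Theta)$ for $j\notin B$. Then $\alpha_\tau\ge\alpha$ and $\beta_\tau\le\beta/(1-\rho_1)$. Applying \eqref{eq:UB} given $\Theta$, with reference $\bigotimes_j\Bern(b_j)$, gives $I(W;S)\le H(\Theta)+n_1\E[\xi\,d(a\|b)]$.

Finally, $x\mapsto V(\alpha,x)$ is convex and nonincreasing, with $0\le V(\alpha,x)\le\log(1/x)$. It is therefore Lipschitz on $[\beta/2,1]$, with a constant that depends only on $\beta$. This gives the $O(\rho_1)$ agreement.
\end{proof}

For the remaining proofs, note that $W$ is independent of $B$ given $(S,\Theta)$. Hence $I(W;B,S\mid\Theta)=I(W;S\mid\Theta)$, and for every function $f$,
\begin{equation}\label{eq:post}
\E[U_jf(\pi_j)Y_j]=\E[\pi_jf(\pi_j)Y_j],\qquad\sum_j\E[\pi_jf(\pi_j)]=n_1\E f(\pi_{j_*}).
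\end{equation}
Also, $\Lambda_\lambda(b,x)=\int_0^\lambda\frac{be^{tx}}{1-b+be^{tx}}\,\mathrm dt$. So $\Lambda_\lambda$ is continuous on $[0,1]^2$, and it is strictly increasing in $x$ when $\lambda>0$ and $0<b<1$.

\begin{lem}\label{lem:robust}
Suppose that the learners reach $(\alpha,\beta)$ robustly. Let $w_j\ge0$ be functions of $(\Theta,B,S)$ with $\sum_j\E w_j=O(n_1)$ and $\sum_j\E w_j^2=o(n_1)$. Then $\sum_j\E[w_j(Y_j-\beta)]\le o(n_1)$.
\end{lem}

\begin{proof}
By Cauchy--Schwarz, $\sum_j\E[w_jU_j]=o(n_1)$. Let $M=\sum_j\E[w_j(1-U_j)]=O(n_1)$, and let $Q_j=w_j(1-U_j)/M$, with $Q$ uniform if $M=0$. The sum in question is $M(\beta_\tau(Q)-\beta)+o(n_1)$. If the claim failed, both $M/n_1$ and $\beta_\tau(Q)-\beta$ would exceed a positive constant along a subsequence. Along it, $Q$ is diffuse. Using the uniform law at all other indices gives a diffuse sequence that contradicts robustness.
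\end{proof}

\inferBound*

\begin{proof}[Proof of Theorem~\ref{thm:infer}]
\emph{Part (a).} Put $\alpha_{\max}=\beta+c(1-\beta)$. Since $\int\Lambda_\lambda(\beta,x)\,\nu(\mathrm dx)\le\lambda\alpha_{\max}$, finiteness of $R_\nu$ implies $\alpha\le\alpha_{\max}$. Assume first that $\alpha<\alpha_{\max}$, and let
\[
a_\lambda(x)\coloneqq\partial_\lambda\Lambda_\lambda(\beta,x)=\frac{\beta e^{\lambda x}}{1-\beta+\beta e^{\lambda x}} .
\]
As $\lambda$ runs from $0$ to $\infty$, $\int a_\lambda\,\mathrm d\nu$ increases continuously from $\beta$ to $\alpha_{\max}$. Choose $\lambda$ with $\int a_\lambda\,\mathrm d\nu=\alpha$. By concavity, it attains the supremum in \eqref{eq:R}.

The learner draws $\widetilde\Theta$ and $\widehat\Theta$ as in the proof of Theorem~\ref{thm:attain}. It computes the posterior $\widetilde\pi$ with $\widetilde\Theta$ in place of $\Theta$, and stores $\widehat\Theta$ together with independent bits $Y_j\sim\Bern(a_\lambda(\widetilde\pi_j))$. The vector $\widetilde\pi$ has the law of $\pi$, and it equals $\pi$ with probability at least $1-\eta$. Hence $\alpha_\tau\ge\E a_\lambda(\pi_{j_*})-\eta\to\alpha$.

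Since $d(a_\lambda(x)\|\beta)=x\,[\lambda a_\lambda(x)-\Lambda_\lambda(\beta,x)]$, \eqref{eq:post} and weak convergence give
\[
A\coloneqq\sum_j\E\,d(a_\lambda(\widetilde\pi_j)\|\beta)=n_1R_\nu(\alpha,\beta)+o(n_1).
\]
By \eqref{eq:UB}, $I(W;S)\le\Crule(\eps)+A$. By the Cauchy--Schwarz and Pinsker inequalities,
\begin{equation}\label{eq:pinsker}
\beta_\tau(Q)-\beta=\sum_j\E\bigl[Q_j(a_\lambda(\widetilde\pi_j)-\beta)\bigr]\le\Bigl(\frac A2\sum_j\E Q_j^2\Bigr)^{1/2},
\end{equation}
which tends to zero for diffuse $Q$.

If $\alpha=\alpha_{\max}$, use this learner with a target that increases to $\alpha$ slowly enough. Since $R_\nu(\cdot,\beta)$ is nondecreasing, we still have $A\le n_1R_\nu(\alpha,\beta)+o(n_1)$, and \eqref{eq:pinsker} still gives robustness.

\emph{Part (b), recall on covered facts.} By weak convergence and a diagonal argument, we can let $\delta\to0$ so slowly that $\Prob(\pi_{j_*}\le\delta)\to1-c$. Let $D_j=U_j\one\{\pi_j>\delta\}$, so that $n'\coloneqq\sum_j\E D_j=cn_1+o(n_1)$. The weights $w_j=\pi_j\one\{\pi_j\le\delta\}$ satisfy $\sum_j\E w_j^2\le\delta n_1$. By \eqref{eq:post} and Lemma~\ref{lem:robust},
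\[
\sum_j\E[(U_j-D_j)Y_j]=\sum_j\E[w_jY_j]\le(1-c)\beta n_1+o(n_1).
\]
Therefore
\begin{equation}\label{eq:covered}
n'\ge\sum_j\E[D_jY_j]\ge\bigl(\alpha-(1-c)\beta\bigr)n_1-o(n_1).
\end{equation}
This gives $\alpha\le\beta+c(1-\beta)$, and in particular $c>0$.

\emph{Part (b), covered facts are hard to guess.} Let $\mathcal F_j=\sigma(\Theta,U_{\le j},D_{\le j})$ and $\widetilde p_j=\E[U_j\mid\mathcal F_{j-1}]$, and let $p$ be the sequential predictor. The bits $D_i$ may help to predict later facts, but the total help is small:
\begin{align*}
\sum_j\E\,d(\widetilde p_j\|p_j)&=H(U\mid\Theta)-\sum_jH(U_j\mid\mathcal F_{j-1})\\
&\le H(U,D\mid\Theta)-\sum_jH(U_j\mid\mathcal F_{j-1})=\sum_jH(D_j\mid U_j,\mathcal F_{j-1})\le n_1\log2 .
\end{align*}
The last step holds because $D_j=0$ whenever $U_j=0$. Fix $M>e$. If $x>My$, then $d(x\|y)\ge x\log(x/y)-x\ge x(\log M-1)$. Thus $x^2\le M^2y^2+d(x\|y)/(\log M-1)$ for all $x,y\in[0,1]$, and
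\[
\frac1{n_1}\sum_j\E\widetilde p_j^{\,2}\le M^2\kappa+\frac{\log2}{\log M-1}.
\]
Since $\kappa\to0$ and $M$ is arbitrary, the left side tends to zero.

Now $p'_j=\E[D_j\mid\mathcal F_{j-1}]\le\widetilde p_j$, so Lemma~\ref{lem:robust} gives $\sum_j\E[p'_jY_j]\le\beta n'+o(n_1)$. Insert this and \eqref{eq:covered} into \eqref{eq:thin}, with $X=(B,S)$. The stated bound follows from the monotonicity and continuity of $d$. If $\nu=c\delta_1+(1-c)\delta_0$ and $a=\beta+(\alpha-\beta)/c$, then \eqref{eq:R} becomes $c\sup_{\lambda\ge0}\{\lambda a-\log(1-\beta+\beta e^\lambda)\}=c\,d(a\|\beta)$.

\emph{Part (c).} Fix $\lambda\ge0$, let $\mathcal F_j=\sigma(\Theta,\pi_1,\dots,\pi_j)$, and take
\[
z_j(y)=\frac{e^{\lambda\pi_jy}}{1-\beta+\beta e^{\lambda\pi_j}}=1+(y-\beta)\psi(\pi_j),\qquad\psi(x)\coloneqq\frac{e^{\lambda x}-1}{1-\beta+\beta e^{\lambda x}} .
\]
On $[0,1]$ we have $0\le\psi(x)\le(e^\lambda-1)x$. So the weights $w_j=\E[\psi(\pi_j)\mid\mathcal F_{j-1}]\le(e^\lambda-1)\widehat\pi_j$ satisfy the hypotheses of Lemma~\ref{lem:robust}. By \eqref{eq:decouple} and \eqref{eq:post},
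\[
I(W;S\mid\Theta)\ge n_1\lambda\alpha_\tau-n_1\E\Lambda_\lambda(\beta,\pi_{j_*})-\sum_j\E[w_j(Y_j-\beta)].
\]
The last sum is at most $o(n_1)$. Divide by $n_1$, pass to the limit, and take the supremum over $\lambda$.
\end{proof}

\splitBound*

\begin{proof}[Proof of Theorem~\ref{thm:split}]
By symmetry, $B$ is uniform given $\Theta$. The first bound therefore follows from Theorem~\ref{thm:joint} and Lemma~\ref{lem:decoy}(c). We turn to the second.

\emph{Reductions.} The function $R_\nu(\cdot,\beta)$ is a supremum of nondecreasing affine functions, so it is left-continuous. We may therefore assume $\alpha<1$. We may also assume $\alpha_\tau\to\alpha$ and $\beta_\tau\to\beta$. Indeed, let $\alpha'=\min\{\alpha_\tau,\alpha\}$ and $\beta'=\max\{\beta_\tau,\beta\}$. Eventually $\omega\coloneqq(\alpha'-\beta')/(\alpha_\tau-\beta_\tau)$ lies in $(0,1]$. Replace each $Y_j$ by a fresh Bernoulli variable with mean $\beta'+\omega(Y_j-\beta_\tau)\in[0,1]$. The new rates are $(\alpha',\beta')$, and no information is added.

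\emph{A test function.} Fix $\lambda\ge0$ and let $\lambda_0\coloneqq\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}>0$. For $y\in\{0,1\}^{N_1}$, let $b_1$ and $b_0$ be the fractions of ones in $B$ and in its complement. Define
\begin{align*}
G_1(y)&=\sum_{j\in B}\bigl[(\lambda\pi_j-\lambda_0)y_j-\log(1-b_1+b_1e^{\lambda\pi_j-\lambda_0})\bigr],\\
G_0(y)&=\sum_{j\notin B}\bigl[\lambda\pi_jy_j-\log(1-b_0+b_0e^{\lambda\pi_j})\bigr].
\end{align*}
We claim that $\E[e^{G_1(y)+G_0(y)}\mid\Theta,B]\le n_1+1$. Given $(\Theta,B)$, the law of $\pi$ is invariant under permutations that preserve $B$. So it suffices to fix $\pi$ and average over independent uniform rearrangements of $y$ inside $B$ and outside $B$.

Inside $B$, the rearranged vector is a sequence of independent $\Bern(b_1)$ bits conditioned on having sum $b_1n_1$. That sum is a mode, so it has probability at least $1/(n_1+1)$. Without the conditioning, and with $b_1$ held fixed, $e^{G_1}$ has mean one. So its average is at most $n_1+1$.

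Outside $B$, write $e^{\lambda\pi_jy_j}=1+(e^{\lambda\pi_j}-1)y_j$ and expand the product. All coefficients are nonnegative, and any $k$ distinct coordinates are all ones with probability at most $b_0^k$. So the average of $e^{G_0}$ is at most one, which proves the claim.

By \eqref{eq:DV}, data processing, and \eqref{eq:post},
\begin{equation}\label{eq:excess}
\frac{I(W;S\mid\Theta,B)}{n_1}\ge(\lambda-\lambda_0)\alpha_\tau-\E\widehat\Phi_1(b_1)-\E\widehat\Phi_0(b_0)-\frac{\log(n_1+1)}{n_1}.
\end{equation}
Here $b_1$ and $b_0$ are computed from $Y$, and
\[
\widehat\Phi_1(b)=\frac1{n_1}\sum_{j\in B}\log(1-b+be^{\lambda\pi_j-\lambda_0}),\qquad
\widehat\Phi_0(b)=\frac1{n_1}\sum_{j\notin B}\pi_j\Lambda_\lambda(b,\pi_j).
\]

\emph{Passing to the limit.} Let $\widehat\nu=\frac1{n_1}\sum_{j\in B}\delta_{\pi_j}$. For continuous $f$ on $[0,1]^2$, uniform continuity and a finite net in $b$ give
\[
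\E\sup_{b\in[0,1]}\Bigl|\int f(b,x)\,(\widehat\nu-\nu)(\mathrm dx)\Bigr|\to0 .
\]
By Jensen's inequality, the same holds with $\widehat\nu$ replaced by $\E[\widehat\nu\mid S,\Theta]=\frac1{n_1}\sum_j\pi_j\delta_{\pi_j}$. Write the sum in $\widehat\Phi_0$ as the sum over all claims minus the sum over $B$. It follows that $\E\sup_b|\widehat\Phi_i(b)-\Phi_i(b)|\to0$ for $i=0,1$, where
\[
\Phi_1(b)=\int\log(1-b+be^{\lambda x-\lambda_0})\,\nu(\mathrm dx),\qquad\Phi_0(b)=\int(1-x)\Lambda_\lambda(b,x)\,\nu(\mathrm dx).
\]
Both functions are concave and continuous. Since $\E b_1=\alpha_\tau\to\alpha$ and $\E b_0=\beta_\tau\to\beta$, the two expectations in \eqref{eq:excess} sum to at most $\Phi_1(\alpha)+\Phi_0(\beta)+o(1)$.

The choice of $\lambda_0$ gives $1-\alpha+\alpha e^{\lambda x-\lambda_0}=\frac{1-\alpha}{1-\beta}(1-\beta+\beta e^{\lambda x})$. Hence
\[
\Phi_1(\alpha)+\Phi_0(\beta)=\log\frac{1-\alpha}{1-\beta}+\int\Lambda_\lambda(\beta,x)\,\nu(\mathrm dx).
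\]
Because $\lambda_0\alpha+\log\frac{1-\alpha}{1-\beta}=d(\alpha\|\beta)$, we conclude that
\[
\liminf\frac{I(W;S\mid\Theta,B)}{n_1}\ge\lambda\alpha-\int\Lambda_\lambda(\beta,x)\,\nu(\mathrm dx)-d(\alpha\|\beta).
\]
Taking the supremum over $\lambda$ proves the second bound.

\emph{Strictness.} Let $\nu\ne\delta_1$. For $\alpha<1$, strict monotonicity of $\Lambda_{\lambda_0}(\beta,\cdot)$ gives $R_\nu(\alpha,\beta)>\lambda_0\alpha-\Lambda_{\lambda_0}(\beta,1)=d(\alpha\|\beta)$. For $\alpha=1$, use \eqref{eq:perfect}.

\emph{Attainment.} By \eqref{eq:slack}, the learners of Theorem~\ref{thm:infer}(a) satisfy $I(W;\Theta)\ge\Crule(\eps+\eta)\ge\Crule(\eps)-o(n_1)$. The three lower bounds on the terms of \eqref{eq:decomp} then sum to the upper bound of Theorem~\ref{thm:infer}(a), up to $o(n_1)$. So each of them is attained up to $o(n_1)$.
\end{proof}

\end{document}
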